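# Tight Rates for SGD and Clip-SGD under Heavy-Tailed Noises in Semialgebraic Weakly Convex Optimization on Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For gradient noise with a bounded $p$-th moment, $p\in(1,2]$, Zhu et al. (2026) show that projected SGD solves weakly convex problems on compact sets in $\widetilde{\mathcal O}(\varepsilon^{-2p/(p-1)})$ iterations. They obtain the same exponent for Clip-SGD and test both methods on phase retrieval. Accuracy means the expected norm of the Moreau envelope gradient, averaged over the iterates. We find the exact worst-case exponents for this application.

Uniformly over any fixed semialgebraic family of Lipschitz weakly convex problems of bounded diameter, tuned SGD needs $\mathcal O(\varepsilon^{-3p/(2(p-1))})$ iterations and tuned Clip-SGD needs $\mathcal O(\varepsilon^{-(2p-1)/(p-1)})$. The constants depend on the family, including its dimension, but no growth or sharpness condition is assumed. We prove matching lower bounds for all step-size and threshold sequences fixed in advance, using phase retrieval with three measurements on a square. On the same class, the SGD exponent $2p/(p-1)$ cannot be improved if accuracy is measured in mean square.

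## 1. Introduction

We study the problem

$$\min_{x\in\mathcal X} f(x), \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex and $f$ is $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. A standard example is robust phase retrieval:

$$f(x)=\frac1m\sum_{i=1}^m\big|\langle a_i,x\rangle^2-b_i\big|,\qquad \mathcal X=[-R,R]^d. \tag{2}$$

The objective is seen only through stochastic subgradients, whose variance may be infinite.

**Assumption 1.1** ($p$-BCM). A call at $x\in\mathcal X$ returns $g(x,\xi)$ for a fresh independent sample $\xi$. Its mean $g(x)$ lies in $\partial f(x)$, and $\mathbb E\|g(x,\xi)-g(x)\|^p\le\sigma^p$, where $p\in(1,2]$.

Write $q:=p/(p-1)$, and let $F$ be the Moreau envelope of (1). As in Zhu et al. (2026), the $\varepsilon$-complexity of a method is the number $T$ of calls needed to ensure

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\le\varepsilon. \tag{3}$$

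Their Theorem 4.2 gives vanilla projected SGD the complexity $\widetilde{\mathcal O}(\varepsilon^{-2q})$. They argue that this is optimal by appealing to a lower bound of Fatkhullin et al. (2025).

Two gaps remain. That lower bound is invoked for a sufficiently large diameter, while the upper bound treats the diameter as a constant. Also, their proof controls $\mathbb E\|\nabla F\|^2$, which is more than (3) asks for.

*Q1: What is the exact $\varepsilon$-complexity of vanilla SGD on problems such as (2), when the domain stays fixed?*

Their Theorems 5.1 and E.1 give Clip-SGD the same exponent $2q$, and they present an example suggesting that it is hard to lower.

*Q2: On such problems, how much does clipping improve the exponent?*

We answer both questions for semialgebraic families, which include (2) for fixed $d$ and $m$.

1. For vanilla SGD, the exponent is $3q/2$.

   (a) A tuned constant step gives complexity $\mathcal O(\varepsilon^{-3q/2})$ on each family, with a constant that depends on the family (Theorem 4.3).

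   (b) No step-size sequence fixed in advance does better on (2) with $d=2$, $m=3$ and $R=1$ (Theorem 4.4). The steps need not be monotone or bounded.

   (c) On this class, the mean-square version of (3) requires $\Omega(\varepsilon^{-2q})$ iterations for every such sequence (Proposition 4.6). The mean-square estimate of Zhu et al. is therefore tight up to logarithms, even at fixed diameter.

2. For Clip-SGD, the exponent is $q+1$. Tuned constant parameters attain it on each family (Theorem 5.1). No deterministic sequences of steps and thresholds improve it on planar phase retrieval (Theorem 5.2).

For $p=3/2$, the exponent $6$ becomes $4.5$ without clipping and $4$ with it. For $p=2$, both exponents equal $3$, compared with $4$ for general weakly convex problems (Davis & Drusvyatskiy, 2019). For every $p<2$, clipping gives a polynomial gain.

## 2. Related Work

**Stochastic methods with heavy tails.** For smooth nonconvex objectives, Fatkhullin et al. (2025) and Liu (2026) prove the exponent $2q$ for SGD. The 2026 revision of the former has a matching lower bound for deterministic nonincreasing steps. Tyurin et al. (2026) report an improvement on the Clip-SGD exponent of Zhu et al. for general weakly convex problems.

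When the dimension is unrestricted, the known lower bounds have exponent $q+2$ for smooth problems with heavy tails (Zhang et al., 2020) and $4$ for noiseless weakly convex problems (Li & Pan, 2026). Our Clip-SGD exponent is below $q+2$, which is possible because the family is fixed.

**Semialgebraic objectives.** Davis et al. (2020) prove asymptotic convergence of the stochastic subgradient method on tame functions. Chzhen & Schechtman (2026) give rates for subgradient descent on semialgebraic functions.

Under a *global* gradient domination inequality of exponent one, SGD with finite variance reduces the function gap to $\varepsilon$ in $\mathcal O(\varepsilon^{-3})$ steps; see Fatkhullin et al. (2022) and the references there. Our case $p=2$ has the same balance of terms, but permits nonsmoothness, saddles and suboptimal minima. Ou & Wang (2026) treat heavy tails under the Polyak–Łojasiewicz inequality.

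**Borrowed tools.** Reparametrizing function values through the smallest gradient on each level set is due to Kurdyka (1998). Lemma 4.1 is the standard "talweg" estimate (D'Acunto & Kurdyka, 2006; Bolte et al., 2010), applied to $F$. Choosing a bad initial point by the intermediate value theorem follows Drori & Shamir (2020). Hiding a bias in rare outliers is a usual device, as in Zhang et al. (2020).

Heavy-tailed jumps between basins are discussed by Şimşekli et al. (2019). Stable noise and truncated multiscale noise have been used against arbitrary step sizes in convex problems by Fatkhullin et al. (2025) and Ou et al. (2026), respectively.

## 3. Preliminary

**Notations.** Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $s_+:=\max\{s,0\}$. For integers $s\le t$, $[s,t]$ also denotes the set of indices from $s$ to $t$.

**Assumption 3.1.** The function $f$ is $\rho$-weakly convex. The set $\mathcal X\subset\operatorname{int}\operatorname{dom}f$ is convex and compact, with diameter at most $D$. All subgradients at points of $\mathcal X$ have norm at most $G$.

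We put $M:=G+\sigma$, so that $\mathbb E\|g(x,\xi)\|^p\le M^p$.

**Assumption 3.2.** A semialgebraic set $\mathcal A\subset\mathbb R^k\times\mathbb R^d\times\mathbb R$ is fixed. For some $\omega\in\mathbb R^k$, the graph of $f|_{\mathcal X}$ equals $\{(x,y):(\omega,x,y)\in\mathcal A\}$.

Recall that a set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. All problems (2) with given $d$ and $m$ belong to one family $\mathcal A$, with parameter $\omega=((a_i),(b_i),R)$.

**Moreau envelope.** Let

$$F(x):=\min_{y\in\mathcal X}\{f(y)+\rho\|y-x\|^2\},\qquad S(x):=\|\nabla F(x)\|,$$

and let $\hat x$ be the minimizer. Then $\nabla F(x)=2\rho(x-\hat x)$ is $2\rho$-Lipschitz. For $x\in\mathcal X$, $v\in\mathbb R^d$ and $g\in\partial f(x)$,

$$F(\Pi_{\mathcal X}(x-v))\le F(x)-\langle\nabla F(x),v\rangle+\rho\|v\|^2,\qquad \langle g,\nabla F(x)\rangle\ge\tfrac12S(x)^2. \tag{4}$$

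These facts are standard (Davis & Drusvyatskiy, 2019). They imply $S\le2\min\{G,\rho D\}$ on $\mathcal X$.

**Algorithms.** With $g_t=g(x_t,\xi_t)$, Clip-SGD is

$$x_{t+1}=\Pi_{\mathcal X}\big(x_t-\eta_t\min\{1,\lambda_t/\|g_t\|\}\,g_t\big).$$

Vanilla SGD is the case $\lambda_t=\infty$.

**The hard class.** Fix $\sigma\ge1$. An instance in the class $\mathcal P$ consists of:

- a problem (2) with $d=2$, $m=3$, $R=1$ and $b_i\ge0$ that satisfies Assumption 3.1 with $\rho=6$ and $G=11$;
- an oracle satisfying Assumption 1.1 that adds i.i.d. noise to a fixed subgradient selection;
- an initial point in the square.

## 4. SGD with Heavy-Tailed Noises

The usual analysis uses $F$ as the potential. It must allow $F$ to fall by a constant while its gradient stays of order $\varepsilon$, which takes total step length $\sum_t\eta_t\approx\varepsilon^{-2}$. In a semialgebraic family this cannot happen. Define

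$$J:=F(\mathcal X),\qquad \mu(v):=\min\{S(x):x\in\mathcal X,\ F(x)=v\}\quad(v\in J).$$

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2, there is an integer $N\ge1$, depending only on $\mathcal A$, such that $\int_J dv/\mu(v)\le NdD$. Moreover, every set $\{v\in J:\mu(v)<s\}$ is a union of at most $N$ intervals or points.*

Put $\kappa:=N(d+1)$. The values of $F$ at which the gradient can be smaller than $\varepsilon$ have total length at most $\kappa D\varepsilon$. Compressing the other values produces a potential with a small range.

**Lemma 4.2.** *Under Assumptions 3.1 and 3.2, let $0<\varepsilon\le\rho D$ and $r:=\sqrt{D\varepsilon/\rho}$. There is a continuous $\Phi:\mathcal X\to[0,\kappa D\varepsilon]$ with the following property. If $x\in\mathcal X$, $\eta>0$, and a random vector $\bar g$ satisfies*

$$\eta\|\bar g\|\le r\ \text{ a.s.},\qquad \operatorname{dist}(\mathbb E\bar g,\partial f(x))\le\varepsilon,\qquad \eta\,\mathbb E\|\bar g\|^2\le\frac{\varepsilon^2}{16\rho}, \tag{5}$$

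*then*

$$\mathbb E\,\Phi(\Pi_{\mathcal X}(x-\eta\bar g))\le\Phi(x)-\frac{\eta\varepsilon}4\big(S(x)-9\varepsilon\big).$$

The small range helps twice: there is less potential to dissipate, and an unclipped outlier can add at most $\kappa D\varepsilon$ to it.

**Theorem 4.3.** *Suppose that Assumptions 1.1, 3.1 and 3.2 hold and $0<\varepsilon\le\min\{M,\rho D\}$. Set*

$$T_0:=\left(\frac{16\kappa M\sqrt{\rho D}}{\varepsilon^{3/2}}\right)^{q},\qquad \eta_t\equiv\frac{16\kappa D}{\varepsilon T_0}.$$

*For every $x_1\in\mathcal X$ and $T\ge T_0$, SGD satisfies $\frac1T\sum_{t=1}^T\mathbb E S(x_t)\le11\varepsilon$.*

The next theorem shows that this exponent is exact.

**Theorem 4.4.** *There are an absolute constant $\varepsilon_0>0$ and a constant $c_p>0$, depending only on $p$, with the following property. For $\sigma\ge1$ and $0<\varepsilon\le\varepsilon_0$, the class $\mathcal P$ contains two instances with symmetric noise such that, for every deterministic sequence $\eta_k\ge0$ and every*

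$$t\le c_p\big(\sigma\varepsilon^{-3/2}\big)^q,$$

*SGD has $\mathbb E S(x_t)\ge3\varepsilon$ on at least one of them. In particular, for each $T$ in this range, (3) fails on one of them.*

The two instances do not depend on the schedule. By averaging, the complexity lower bound also covers random schedules and random output indices that are independent of the noise.

The main instance is, up to an additive constant,

$$f(u,z)=|z^2-w^2|+wuz,\qquad w\approx\sqrt\varepsilon .$$

Here is the intuition. The function has two valleys, $z=\pm w$, with opposite slopes $\pm w^2$. Descending either valley takes total step length about $1/\varepsilon$, so a typical step is at least about $1/(\varepsilon T)$. Among $T$ noise samples, one may have size $\sigma T^{1/p}$. That sample moves the iterate into the other valley, reversing the descent, unless $\sigma T^{1/p}/(\varepsilon T)\lesssim\sqrt\varepsilon$. This condition is $T\gtrsim(\sigma\varepsilon^{-3/2})^q$.

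To cover every schedule, the proof uses truncated Cauchy noise. Before truncation, the law of its accumulated effect depends only on the sum of the steps.

For $p<2$, such an example needs two variables.

**Proposition 4.5.** *Let $d=1$, and suppose that Assumptions 1.1 and 3.1 hold. SGD with $\eta_t\equiv(\varepsilon/M)^q/\rho$ satisfies $\frac1T\sum_{t=1}^T\mathbb E S(x_t)\le6\varepsilon$ whenever $T\ge2\rho DM^q\varepsilon^{-(q+1)}$.*

Finally, Theorem 4.3 could not have been obtained by bounding the mean square.

**Proposition 4.6.** *Let $\sigma\ge1$ and $0<\varepsilon\le1/10$. Suppose that SGD with a deterministic step-size sequence satisfies $\frac1T\sum_{t=1}^T\mathbb E S(x_t)^2\le\varepsilon^2$ on every instance in $\mathcal P$. Then $T\ge c'_p(\sigma\varepsilon^{-2})^q$, where $c_p'>0$ depends only on $p$.*

## 5. Clip-SGD with Heavy-Tailed Noises

Clipping can make each displacement much smaller than the distance between the two valleys. Lemma 4.2 then applies directly.

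**Theorem 5.1.** *Under the hypotheses of Theorem 4.3, set*

$$\lambda_t\equiv\varepsilon(M/\varepsilon)^q,\qquad \eta_t\equiv\frac{(\varepsilon/M)^q}{16\rho},\qquad T_1:=\frac{64\kappa\rho DM^q}{\varepsilon^{q+1}}.$$

*For every $x_1\in\mathcal X$ and $T\ge T_1$, Clip-SGD satisfies $\frac1T\sum_{t=1}^T\mathbb E S(x_t)\le10\varepsilon$.*

**Theorem 5.2.** *Let $\sigma\ge1$ and $0<\varepsilon\le1/600$. Suppose that Clip-SGD with deterministic sequences $\eta_t\ge0$ and $\lambda_t\in(0,\infty]$ satisfies (3) on every instance in $\mathcal P$. Then*

$$T\ge\frac1{600\varepsilon}\left(\frac{\sigma}{30\varepsilon}\right)^q.$$

The proof sets two requirements against each other. To avoid lingering on a steep slope, the method must be able to move a constant distance within every $\mathcal O(\varepsilon T)$ iterations. A method that moves this quickly also follows a bias that is corrected only by rare outliers.

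Both upper bounds also hold with high probability, without retuning.

**Corollary 5.3.** *In the setting of Theorem 4.3 or 5.1, let $n=\lceil T_0\rceil$ or $n=\lceil T_1\rceil$, respectively. If $\delta\in(0,1)$ and $T\ge n\max\{1,2\log(1/\delta)\}$, then $\frac1T\sum_{t=1}^TS(x_t)\le115\varepsilon$ with probability at least $1-\delta$.*

## 6. Conclusion

For semialgebraic families on compact domains, the worst-case exponents in (3) are $3q/2$ for SGD and $q+1$ for Clip-SGD, among schedules fixed in advance. Phase retrieval on a square attains both.

The constant $\kappa$ is not explicit and may grow quickly with $d$ and $m$. Our tuning uses $p$ and the problem constants. The lower bounds concern these two algorithms, and their instances vary with $\varepsilon$. They do not cover other adaptive step rules or outputs selected from the observed gradients.

## A. Useful Lemmas

**Lemma A.1** (van den Dries, 1998, Chapters 2, 3, 6 and 7).

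1. *A set defined by a first-order formula in semialgebraic sets is semialgebraic.*
2. *A semialgebraic family of nonempty sets has a semialgebraic selection.*
3. *For each semialgebraic family of vector-valued maps of one real variable, there is an integer $N$ such that the domain of every member splits into at most $N$ points and open intervals, with all coordinates $C^1$ and monotone on each interval.*

**Lemma A.2.** *Let $\zeta$ be a centered Cauchy variable with scale $\gamma$, and let $\xi=\zeta\mathbf 1\{|\zeta|\le U\}$. Then $\mathbb E\xi=0$, and for every real $s$,*

$$\mathbb P(\xi\ne\zeta)\le\frac\gamma U,\qquad \mathbb E|\xi|^p\le\frac{\gamma U^{p-1}}{p-1},\qquad 0\le\mathbb E\cos(s\xi)-e^{-\gamma|s|}\le\frac{2\gamma}U.$$

*Proof.* The density of $\zeta$ is symmetric and at most $\gamma/(\pi x^2)$. This gives the mean and the first two bounds. The last difference equals $\mathbb E[(1-\cos s\zeta)\mathbf 1\{|\zeta|>U\}]$. ∎

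A standard Cauchy process $Z$ starts at $0$ and has independent increments, with $Z(\tau+h)-Z(\tau)$ Cauchy of scale $h$.

**Lemma A.3.** *Each of the following events has positive probability:*

1. *$|Z(\tau)|\le1/8$ for all $\tau\le2$.*
2. *For some $\vartheta\in(0,1/40]$, $|Z(\tau)-4\cdot\mathbf 1\{\tau\ge\vartheta\}|\le1/8$ for all $\tau\le1/20$.*

*Proof.* The Lévy measure is $dx/(\pi x^2)$. Split the jumps at absolute size $\alpha=10^{-3}$. The small jumps form a martingale with variance $2\alpha/\pi$ per unit time. By Doob's inequality, it stays in $[-1/16,1/16]$ until time $2$ with probability at least $1/2$.

The large jumps form an independent compound Poisson process. With positive probability, it has no jump by time $2$. Also with positive probability, it has exactly one jump by time $1/20$, occurring in $(0,1/40]$ and of size within $1/16$ of $4$. ∎

Let $c_0>0$ be the product of these two probabilities. It is an absolute constant.

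**The hard objectives.** Write $x=(u,z)\in[-1,1]^2$. For $\nu\in(0,1]$ and $w,\beta\in(0,1/10]$, let

$$\begin{aligned}
f_1&=\nu u^2, & f_2&=|z^2-w^2|+\tfrac w4(u+z)^2+\tfrac w4|(u-z)^2-9|,\\
f_3&=|u^2-4|, & f_4&=(u-(1-\beta)z)^2+|3z^2-12|.
\end{aligned}$$

After positive factors are absorbed into $(a_i,b_i)$ and zero terms are added, each has the form (2) with $m=3$. A term $|\langle a,x\rangle^2-b|$ is $2\|a\|^2$-weakly convex, and it is convex if $b=0$. Hence all four objectives are $6$-weakly convex. Their subgradients on the square have norm at most $11$. On the square, $f_2=|z^2-w^2|+wuz+9w/4$.

**Lemma A.4.** *For $f_1$, we have $S(x)\ge\nu|u|$. If SGD is run on $f_1$ with symmetric noise $(\xi,0)$, and $\chi_k:=\mathbb E\cos(\pi\eta_k\xi)$, then*

$$\mathbb E\cos(\pi u_{k+1})\le\chi_k\,\mathbb E\cos\big(\pi(1-2\nu\eta_k)u_k\big).$$

*Proof.* The proximal point is $(6u/(6+\nu),z)$, so $S=12\nu|u|/(6+\nu)$. Projection onto $[-1,1]$ cannot increase $\cos(\pi u)$, which equals $-1$ at both endpoints. The addition formula for cosine and the symmetry of $\xi$ finish the proof. ∎

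For deterministic steps and thresholds, put $\ell_k:=\eta_k\min\{1,\lambda_k\}$. Call an index interval $[s,t]\subset[1,T]$ *short* if $\sum_{k=s}^{t-1}\ell_k\le1/8$.

**Lemma A.5.** *For every short interval, there is a noiseless instance in $\mathcal P$ on which $S(x_k)\ge1/2$ throughout that interval.*

*Proof.* On $f_3$, for $u\in[0,1]$, the update is
$$u\mapsto\min\{1,\ u+\eta_k\min\{2u,\lambda_k\}\}.$$
This map is continuous and fixes $0$ and $1$. By the intermediate value theorem, some $u_1\in[0,1]$ gives $u_s=1/4$.

Step $k$ increases $u$ by at most $2\ell_k$, so $u_k\in[1/4,1/2]$ on $[s,t]$. There the proximal point is $(6u/5,z)$, and $S=12u/5\ge1/2$. ∎

## B. Missing Proofs

### B.1. Proof of Lemma 4.1

Consider the pairs $(\omega,\rho)$, with $\rho>0$, whose fiber is the graph of a continuous $\rho$-weakly convex function on a nonempty compact convex set. By Lemma A.1(1), these pairs form a semialgebraic set, and $F$, $\nabla F$ and $\mu$ are jointly semialgebraic in the parameters and their arguments.

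The minimum defining $\mu$ is attained. Lemma A.1(2) therefore gives a jointly semialgebraic choice $\Gamma(v)\in\mathcal X$ with
$$F(\Gamma(v))=v,\qquad S(\Gamma(v))=\mu(v).$$

Apply Lemma A.1(3) to the family $(\Gamma,\mu)$. Monotonicity of $\mu$ on each piece gives the claim about sublevel sets. On each open piece, differentiating $F(\Gamma(v))=v$ gives $1\le\mu(v)\|\Gamma'(v)\|$. Each coordinate of $\Gamma$ is monotone there, so the piece contributes at most $dD$ to $\int\|\Gamma'\|$. Summing over at most $N$ pieces proves the integral bound. ∎

### B.2. Proof of Lemma 4.2

Let $h=D\varepsilon$. Define $\psi_0=\min\{1,\varepsilon/\mu\}$ on $J$, with $\varepsilon/0=\infty$. For $v\in\mathbb R$, set

$$\psi(v)=\sup_{v'\in J}\Big(\psi_0(v')-\frac{|v-v'|}h\Big)_+,\qquad \varphi(v)=\int_{-\infty}^v\psi,\qquad \Phi=\varphi\circ F.$$

The function $\psi$ is $1/h$-Lipschitz, takes values in $[0,1]$, and dominates $\psi_0$ on $J$.

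**Range.** For $s\in(0,1)$, the set $\{\psi>s\}$ lies within distance $(1-s)h$ of $\{\psi_0>s\}=\{\mu<\varepsilon/s\}$. By Lemma 4.1, its length exceeds the length of the latter set by at most $2N(1-s)h$. Integrating over $s$ gives

$$\int_{\mathbb R}\psi\le\int_J\psi_0+Nh\le NdD\varepsilon+ND\varepsilon=\kappa D\varepsilon.$$

**Descent.** Fix $x\in\mathcal X$. Abbreviate $S=S(x)$, $\psi=\psi(F(x))$ and $W=\psi S^2$. Since $\mu(F(x))\le S\le2\rho D$, we have $\psi\ge\min\{1,\varepsilon/S\}\ge\varepsilon/(2\rho D)$. Therefore

$$W\ge\min\{S^2,\varepsilon S\}\ge\varepsilon S-\frac{\varepsilon^2}4,\qquad \frac{S^2}h\le\frac{2\rho W}{\varepsilon^2}. \tag{6}$$

Take a vector $y$ with $\|y\|\le r$, and let $b=-\langle\nabla F(x),y\rangle+\rho\|y\|^2$. Because $\varphi$ is nondecreasing and has a $1/h$-Lipschitz derivative, (4) gives
$$\Phi(\Pi_{\mathcal X}(x-y))\le\Phi(x)+\psi b+\frac{b^2}{2h}.$$
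Also $b^2/2\le S^2\|y\|^2+\rho^2\|y\|^4$ and $\rho r^2=h$. With (6), this yields

$$\Phi(\Pi_{\mathcal X}(x-y))\le\Phi(x)-\psi\langle\nabla F(x),y\rangle+2\rho\|y\|^2\Big(1+\frac W{\varepsilon^2}\Big).$$

Now put $y=\eta\bar g$. By (4) and (5), the expected change in $\Phi$ is at most

$$\eta\Big(-\frac W2+\psi S\varepsilon+\frac{\varepsilon^2+W}8\Big)\le\eta\Big(-\frac W4+\frac{17}8\varepsilon^2\Big),$$

where we used $\psi S\varepsilon\le W/8+2\varepsilon^2$. The first part of (6) completes the proof. ∎

### B.3. Proof of Theorem 4.3

Condition on $x_t$ and let $V=\eta\|g_t\|/r$. The parameters satisfy $\eta M/r=T_0^{-1/p}$, so $\mathbb EV^p\le1/T_0$. Thus each of

$$\mathbb P(V>1),\qquad \mathbb E[V\mathbf 1\{V>1\}],\qquad \mathbb E[V^2\mathbf 1\{V\le1\}]$$

is at most $1/T_0=\eta\varepsilon/(16\kappa D)$.

Let $\bar g=g_t\mathbf 1\{V\le1\}$. Since $r\le D$,
$$\|\mathbb E\bar g-g(x_t)\|\le\frac{r\varepsilon}{16\kappa D}\le\varepsilon,\qquad \eta\,\mathbb E\|\bar g\|^2\le\frac{r^2\varepsilon}{16\kappa D}\le\frac{\varepsilon^2}{16\rho}.$$
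So (5) holds.

The actual update differs from the update with $\bar g$ only when $V>1$. This adds at most $\kappa D\varepsilon/T_0=\eta\varepsilon^2/16$ to the expected potential. By Lemma 4.2,

$$\mathbb E[\Phi(x_{t+1})\mid x_t]\le\Phi(x_t)-\frac{\eta\varepsilon}4\big(S(x_t)-10\varepsilon\big).$$

Summing gives $\frac1T\sum_t\mathbb ES(x_t)\le10\varepsilon+4\kappa D/(\eta T)\le11\varepsilon$. ∎

### B.4. Proof of Theorem 4.4

Let $c_1=\min\{c_0/8,\,1/160000\}$, $w^2=3\varepsilon/c_1$ and $\varepsilon_0=c_1/300$. Then $w\le1/10$. Put

$$T_*=\frac{c_0}2(p-1)^{1/(p-1)}\big(\sigma/w^3\big)^q,$$

which has the form $c_p(\sigma\varepsilon^{-3/2})^q$. Both instances start at $(1,0)$.

- **Instance I** is $f_1$ with $\nu=w^2/1000$ and standard Gaussian noise in the $u$ coordinate.
- **Instance II** is $f_2$ with the noise of Lemma A.2 in the $z$ coordinate, where $\gamma=w^3$ and $U=2w^3T_*/c_0$.

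Both satisfy Assumption 1.1: the first because $\sigma\ge1$, the second by Lemma A.2 and the choice of $T_*$.

Fix a schedule and an index $t\le T_*$. Define the clock $\tau_k=w^2\sum_{n<k}\eta_n$. Let $s_0\le t$ be the smallest index such that $\eta_k\le1/12$ for all $s_0\le k<t$.

**Case 1: $\tau_t-\tau_{s_0}<1$.** Use Instance I, and let $C_k=\mathbb E\cos(\pi u_k)$. Lemma A.4 gives

$$C_{k+1}\le\min\big\{e^{-\pi^2\eta_k^2/2},\ (C_k)_++2\pi\nu\eta_k\big\}.$$

If $s_0=1$, then $C_{s_0}=-1$. Otherwise $\eta_{s_0-1}>1/12$, so $C_{s_0}\le e^{-\pi^2/288}<0.97$. In both cases, $C_t\le0.97+2\pi/1000<0.98$.

Since $1-\cos(\pi u)\le\pi|u|$, we get $\mathbb E|u_t|\ge1/160$. Hence $\mathbb ES(x_t)\ge w^2/160000\ge3\varepsilon$.

**Case 2: $\tau_t-\tau_{s_0}\ge1$.** Use Instance II, at first with untruncated Cauchy noise. Put $y_k=z_k/w$, and select subgradients with the convention $\operatorname{sgn}0=0$. The iteration is

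$$\begin{aligned}
u_{k+1}&=\Pi_{[-1,1]}(u_k-w^2\eta_ky_k),\\
y_{k+1}&=\Pi_{[-1/w,1/w]}(y'_k+\Delta_k),\qquad y'_k:=y_k-\eta_k\big(2y_k\operatorname{sgn}(y_k^2-1)+u_k\big).
\end{aligned}$$

The $\Delta_k$ are independent Cauchy variables with scales $w^2\eta_k$. We may therefore take $\Delta_k=Z(\tau_{k+1})-Z(\tau_k)$. The recursion is unchanged when the signs of $u$, $y$ and $\Delta$ are all reversed.

For $\eta_k\le1/12$, the bound $|u_k|\le1$ gives

$$\begin{aligned}
y_k>1&\ \Rightarrow\ \tfrac34\le y_k'\le y_k-\eta_k,\\
|y_k|\le1&\ \Rightarrow\ |y'_k-y_k|\le\tfrac14,\\
\tfrac12\le y_k<1&\ \Rightarrow\ y'_k\ge y_k.
\end{aligned} \tag{7}$$

With the symmetric statements, this shows that $y_k\le1$ implies $y_k'\le5/4$, and that $y_k\ge1$ implies $y'_k\ge3/4$. It also shows that $|y_k'|\le\max\{|y_k|,5/4\}$.

*Step 1: small noise keeps the iterate in its valley.* Call $[i,j]\subset[s_0,t]$ *quiet* if $|\sum_{n=k}^{l-1}\Delta_n|\le1/4$ for all $i\le k\le l\le j$. We claim that for every $l$ in a quiet interval $[i,j]$,

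$$|y_l|\le\max\Big\{\frac32,\ |y_i|+\frac14-\sum_{k=i}^{l-1}\eta_k\Big\}, \tag{8}$$

$$y_i\ge1\ \Rightarrow\ y_l\ge\tfrac12. \tag{9}$$

For (8), by symmetry suppose that $y_l>3/2$. Let $k\ge i$ be the smallest index with $y_k,\dots,y_l>1$. A projection whose output exceeds $1$ cannot have increased its input. If $k>i$, then (7) gives $y_l\le y'_{k-1}+1/4\le3/2$, a contradiction. So $k=i$, and summing the first line of (7) gives (8).

For (9), suppose that $l$ is the first index in $[i,j]$ with $y_l<1/2$. Let $k<l$ be the last index with $y_k\ge1$. The projections producing $y_{k+1},\dots,y_l$ cannot have decreased their inputs. The last line of (7) then gives $y_l\ge y'_k-1/4\ge1/2$, a contradiction.

*Step 2: the iterate approaches the valleys.* Let $s\ge s_0$ be the largest index with $\tau_t-\tau_s\ge1$. Let $i$ be the first index with $\tau_t-\tau_i\le1/20$. Clock increments on $[s,t]$ are at most $1/1200$, so

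$$\frac{19}{20}\le\tau_i-\tau_s\le2,\qquad \tau_t-\tau_i\ge\frac1{20}-\frac1{1200}.$$

Require the first event of Lemma A.3 for the increments of $Z$ on the time interval $[\tau_s,\tau_i]$ only. Then $[s,i]$ is quiet. Since $|y_s|\le1/w$ and $\sum_{k=s}^{i-1}\eta_k\ge0.95/w^2$, inequality (8) gives $|y_i|\le3/2$.

*Step 3: one jump selects the valley whose lower end is far away.* Condition on the process up to time $\tau_i$. By symmetry, assume that $u_i\ge0$. Require the second event of Lemma A.3 for the increments after $\tau_i$. By independence, the requirements of Steps 2 and 3 hold together with probability at least $c_0$.

Let $j$ satisfy $\tau_j<\tau_i+\vartheta\le\tau_{j+1}$, so that $i\le j<t$. Both $[i,j]$ and $[j+1,t]$ are quiet, and $|\Delta_j-4|\le1/4$. By (8), $|y_k|\le7/4$ on $[i,j]$. Hence $y_{j+1}\in[2,6]$. By (8) and (9), $y_k\in[1/2,25/4]$ on $[j+1,t]$.

The coordinate $u$ therefore moves by at most $\frac{25}{4}\cdot\frac1{20}<\frac12$ on $[i,t]$, so it stays above $-1/2$. From index $j+1$ on, it decreases at rate at least $1/2$ per unit of clock time. Moreover,
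$$\tau_t-\tau_{j+1}\ge\frac1{20}-\frac1{40}-\frac2{1200}>\frac1{50}.$$
Thus $|u_t|\le0.99$ and $z_t\ge w/2$.

*Step 4: this point is not stationary.* Suppose that $S(x_t)<w^2/4$. The proximal point $(\hat u,\hat z)$ is then within $w^2/48$ of $x_t$, so $|\hat u|<1$ and $\hat z>w/4$. Optimality in the $u$ coordinate gives
$$w\hat z=12(u_t-\hat u)\le S(x_t),$$
a contradiction. Hence $S(x_t)\ge w^2/4$ with probability at least $c_0$.

Finally, truncation changes one of the first $t-1$ noise samples with probability at most $T_*\gamma/U=c_0/2$. On Instance II we therefore have $\mathbb ES(x_t)\ge c_0w^2/8\ge3\varepsilon$.

For every $t\le T_*$, the expected errors on the two instances thus sum to at least $3\varepsilon$. For $T\le T_*$, one of the two averages in (3) is at least $3\varepsilon/2$. ∎

### B.5. Proof of Proposition 4.5

Let $\Psi$ be an antiderivative of $\Pi_{[-1,1]}(F'/\varepsilon)$ on $\mathbb R$. Its oscillation on $\mathcal X$ is at most $D$. Since $F'\ge0$ to the right of $\mathcal X$ and $F'\le0$ to the left, projection onto $\mathcal X$ does not increase $\Psi$.

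The derivative $\Psi'$ is bounded by $1$ and is $2\rho/\varepsilon$-Lipschitz. Hence

$$\Psi(x-v)-\Psi(x)+\Psi'(x)v\le\min\{\rho v^2/\varepsilon,\ 2|v|\}\le2(\rho/\varepsilon)^{p-1}|v|^p.$$

By (4), $\Psi'(x)g(x)\ge\frac12\min\{S^2/\varepsilon,S\}\ge\frac12(S-\varepsilon/4)$. The step size satisfies $(\rho\eta/\varepsilon)^{p-1}M^p=\varepsilon$, so

$$\mathbb E[\Psi(x_{t+1})\mid x_t]\le\Psi(x_t)-\frac\eta2\big(S(x_t)-5\varepsilon\big).$$

Summing bounds the average by $5\varepsilon+2D/(\eta T)\le6\varepsilon$. ∎

### B.6. Proof of Proposition 4.6

By Lemma A.5 with $\lambda_k=\infty$, every short interval has at most $n:=4\varepsilon^2T$ indices.

Take $f_1$ with $\nu=1$ and $x_1=(1,0)$. Use the noise of Lemma A.2 in the $u$ coordinate, with $\gamma=100\varepsilon^2\le1$ and $U=20n$. Its $p$-th moment is at most $100\varepsilon^2(80\varepsilon^2T)^{p-1}/(p-1)$. For a suitable $c'_p$, this is at most $\sigma^p$ whenever $T<c_p'(\sigma/\varepsilon^2)^q$. We show that the hypothesis then fails.

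Let $d_k=1-\mathbb E\cos(\pi u_k)$. By Lemmas A.2 and A.4, $\chi_k\in[0,1]$ and $d_{k+1}\ge1-\chi_k$. Concavity of sine on $[0,\pi/2]$ gives $1-\cos(\pi au)\ge a^2(1-\cos\pi u)$ for $a\in[0,1]$ and $|u|\le1$. Hence, when $\eta_k\le1/8$,

$$d_{k+1}\ge(1-4\eta_k)(1-\chi_k+\chi_kd_k). \tag{10}$$

Fix $t\le T$. If $[1,t]$ is short, then $d_1=2$ and (10) give $d_t\ge\prod_{k<t}(1-4\eta_k)\ge1/2$.

Otherwise, let $s$ be the largest index with $\sum_{k=s}^{t-1}\eta_k>1/8$. Then $[s+1,t]$ is short, so $t-s\le n$. Starting from $d_{s+1}\ge1-\chi_s$, induction with (10) gives

$$d_t\ge\prod_{k=s+1}^{t-1}(1-4\eta_k)\Big(1-\prod_{k=s}^{t-1}\chi_k\Big)\ge\frac12\Big(1-e^{-\pi\gamma/8}-\frac{2\gamma n}U\Big)\ge\frac\gamma{10}.$$

The middle inequality uses Lemma A.2 and the fact that a product of numbers in $[0,1]$ is $1$-Lipschitz in each factor. The last uses $1-e^{-\pi\gamma/8}\ge0.3\gamma$.

In both cases $d_t\ge10\varepsilon^2$. Since $d_t\le5\,\mathbb Eu_t^2\le5\,\mathbb ES(x_t)^2$, every $t\le T$ has $\mathbb ES(x_t)^2\ge2\varepsilon^2$, a contradiction. ∎

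### B.7. Proof of Theorem 5.1

Condition on $x_t$, and let $\bar g$ be the clipped gradient. Then

$$\|\mathbb E\bar g-g(x_t)\|\le M^p\lambda^{1-p}=\varepsilon,\qquad \mathbb E\|\bar g\|^2\le M^p\lambda^{2-p}=\varepsilon\lambda,\qquad \eta\lambda=\frac\varepsilon{16\rho}\le r.$$

So (5) holds. Summing the inequality of Lemma 4.2 bounds the average by $9\varepsilon+4\kappa D/(\eta T)\le10\varepsilon$. ∎

### B.8. Proof of Theorem 5.2

By Lemma A.5, every short interval has at most $2\varepsilon T$ indices. A single index is short, so $2\varepsilon T\ge1$.

Suppose that $T$ is smaller than the stated bound. Let $\beta=5\varepsilon$ and $\alpha=1/(600\varepsilon T)\le1/300$. Take $f_4$, the initial point $(1,1)$, and noise $(\xi,0)$, where

$$\xi=\begin{cases}-3\beta&\text{with probability }1-\alpha,\\ 3\beta(1-\alpha)/\alpha&\text{with probability }\alpha.\end{cases}$$

Then $\mathbb E\xi=0$ and $\mathbb E|\xi|^p\le2(15\varepsilon)^p(600\varepsilon T)^{p-1}\le\sigma^p$. This instance therefore lies in $\mathcal P$.

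On the edge $z=1$ we have $\partial_zf_4\in[-7,-2]$, so all iterates stay on that edge. The optimality conditions show that the proximal point of $(u,1)$ is $((1-\beta+6u)/7,\,1)$. Hence
$$S(u,1)\ge|u-(1-\beta)|.$$
Call an index $k$ *good* if $|u_k-(1-\beta)|\le\beta/2$.

When $\xi_k=-3\beta$, the first coordinate of $g_k$ is at most $-\beta$, and $\|g_k\|\le9$. Thus

$$u_{k+1}\ge\min\{1,\ u_k+\beta\ell_k/9\}. \tag{11}$$

Cut $[1,T]$ between $k$ and $k+1$ whenever $\xi_k\ne-3\beta$. The expected number of pieces is at most $1+\alpha T$.

Within a piece, $u_k$ is nondecreasing, so its good indices, if any, form an interval $[s,t]$. On this interval $u_k<1$ and $u_t-u_s\le\beta$. By (11), $\sum_{k=s}^{t-1}\ell_k\le9$. Grouping the indices $l$ by the value of $\lfloor8\sum_{k=s}^{l-1}\ell_k\rfloor$ splits $[s,t]$ into at most $73$ short intervals. Each piece therefore has at most $146\varepsilon T$ good indices.

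The expected fraction of good indices is at most $146\varepsilon(1+\alpha T)\le292/600<1/2$. Every other index has $S(x_k)>\beta/2$. So the left side of (3) is at least $\beta/4>\varepsilon$, a contradiction. ∎

### B.9. Proof of Corollary 5.3

The iterates form a time-homogeneous Markov chain. From any starting point, the expected sum of $S$ over $n$ iterates is at most $11\varepsilon n$. Also, $T_0\ge16M/\varepsilon$ and $T_1\ge64\rho D/\varepsilon$, so $S\le2\min\{M,\rho D\}\le\varepsilon n$.

Divide the trajectory into segments, ending each one as soon as its sum of $S$ exceeds $22\varepsilon n$. Every segment has sum at most $23\varepsilon n$. Call a segment *long* if it has more than $n$ indices. If a segment never ends, count it and all subsequent segments as long. By the strong Markov property and Markov's inequality, each segment is long with conditional probability at least $1/2$.

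Let $K=\lceil4T/n\rceil\le5T/n$. If the first $K$ segments fail to cover $[1,T]$, at most $T/n\le K/4$ of them are long. By comparison with a binomial variable and Hoeffding's inequality, this has probability at most $e^{-K/8}\le\delta$. Otherwise,
$$\sum_{t=1}^TS(x_t)\le23\varepsilon nK\le115\varepsilon T.\qquad∎$$
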